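\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\operatorname{id}}

\title[Equivalence theorems for extended limit solutions]
{Short proofs of the equivalence theorems for extended limit solutions in
impulsive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study control systems that are affine in the derivative of an input $u$ and
also depend on an ordinary control $v$. The control sets are compact, and the
vector fields are continuous, locally Lipschitz in $(x,u)$ uniformly in $v$,
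and of at most linear growth. Motta and Sartori proved two theorems on the
extended limit solutions of such systems. If $v$ enters only the drift, then
extended and original simple limit solutions agree in the BV class and in the
BV$_{loc}$ class on $[0,T]$. If an ordinary control also enters the other
vector fields, then extended BV simple limit solutions are exactly the graph
completion solutions. We give short, self-contained proofs of both theorems.
The first is obtained by stopping the approximating inputs, and no longer needs
the Whitney property of the control set. Both implications of the second come
from a single passage to the limit, in which the drift is integrated in time
and the remaining terms in arc length.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is the Cauchy problem
\begin{gather}
\dot x=g_0(x,u,v)+\sum_{i=1}^m g_i(x,u)\,\dot u^i
\quad\text{a.e. in }[0,T],\label{E}\\
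x(0)=\bar x_0,\qquad u(0)=\bar u_0,\label{IC}
\end{gather}
with state in $\R^n$ and controls $u,v$ ranging in compact sets $U,V$. The
equation has a classical meaning when $u$ is absolutely continuous. For $u$ of
bounded variation one can bridge the jumps of $u$ and solve an ordinary
equation along the completed graph. This leads to \emph{graph completion
solutions} (see \cite{Ri}, \cite{Wa}, \cite{BR}, \cite{MR}). One can also take
pointwise limits of classical trajectories, which leads to the \emph{limit
solutions} of Aronna and Rampazzo. The two constructions agree when the
approximating inputs have equibounded variation \cite[Thm.~4.2]{AR}. A version
for inputs whose variation may blow up at time $T$ is given in \cite{MSuv}.

In the limit solutions of \cite{AR} and \cite{MSuv}, the control $v$ does not
change along the approximating sequence. Motta and Sartori \cite{MS} asked only
that it converge in $L^1$, and called the resulting maps \emph{extended} limit
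solutions. They showed that no new solution of \eqref{E} arises in the BV
class, or in the BV$_{loc}$ class on $[0,T]$ \cite[Thm.~4.3]{MS}. They then
turned to the system
\begin{equation}\label{Ev}
\dot x=g_0(x,u,v^1)+\sum_{i=1}^m g_i(x,u,v^2)\,\dot u^i
\quad\text{a.e. in }[0,T],
\end{equation}
whose treatment had been left open in \cite{AR}. Here the approximations of
$v^2$ are also required to converge as functions of arc length, and the
extended BV simple limit solutions turn out to be the graph completion
solutions \cite[Thm.~5.2]{MS}. We reprove these two results, as
Theorems~\ref{T1} and~\ref{T2}, under hypothesis (H) below. All numbers and
comparisons refer to the arXiv version of \cite{MS} of June 2017. Remarks
\ref{Ropen} and~\ref{Rread} explain how we read its definitions.

The proof of \cite[Thm.~5.2]{MS}, the only one known to us, treats the two
implications separately. One of them imports an approximation theorem for
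clocks \cite[Thm.~5.1]{AR} and the continuity of the input-output map
\cite[Thm.~4.1]{MR}. The other first reduces to a fixed $v^1$ and then runs a
Gronwall comparison with three error terms, one of which needs a density
argument of its own. We need neither the imported theorems, nor the reduction,
nor the comparison. If the drift is left as an integral in the original time,
it passes to the limit by bounded convergence, and the resulting
Lemma~\ref{Lmain} serves for both implications. The clock is approximated by
piecewise affine interpolation. In Theorem~\ref{T1} we keep the approximating
inputs constant near $T$, whereas \cite{MS} steers them to $u(T)$ by means of
the Whitney property of $U$. That hypothesis can therefore be dropped.

Several ingredients are not new. The use of arc length, Ascoli--Arzel\`a
compactness and weak$^*$ convergence of derivatives, and the final
reparametrization, are standard in this theory (\cite{BR}, \cite{MR},
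\cite{AR}, \cite{MS}). Composing a completion with approximate clocks is the
idea of \cite{AR}. The estimate \eqref{gron} and the density argument in
Lemma~\ref{Lmain}(b) come from \cite{MS}. Piecewise affine approximations of
graph completions were used by Wolenski and \v Zabi\'c \cite{WZ} to obtain
convergence of graphs. We interpolate only the clock, which keeps the inputs in
$U$, and we put its jump times among the nodes, which gives convergence at
every time. Related density and compactness results for systems with delays,
with convergence on a set of full measure, appear in \cite{FMV}.

Section~\ref{Sex} contains two examples, which explain the hypotheses and are
not used in the proofs. Section~\ref{Spre} collects definitions and elementary
facts. Theorem~\ref{T1} is proved in Section~\ref{Sext} and Theorem~\ref{T2} in
Section~\ref{Sv}.

\subsection{Notation}
We fix $T>0$ and $(\bar x_0,\bar u_0)\in\R^n\times U$, and write $G$ for the
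matrix with columns $g_1,\dots,g_m$. Inputs $u$ and solutions $x$ are defined
at every point of $[0,T]$. Ordinary controls belong to
$L^1(T):=L^1([0,T],V)$, a space of equivalence classes, and we always take
Borel representatives. For \eqref{Ev} we set $v=(v^1,v^2)$. A control $(u,v)$
is \emph{regular} if $u:[0,T]\to U$ is absolutely continuous and
$u(0)=\bar u_0$. In that case $x[u,v]$ is its Carath\'eodory trajectory from
$\bar x_0$, and
\[
\sigma_u(t):=t+\Var_{[0,t]}(u)=\int_0^t(1+|\dot u|)\,d\tau
\]
is the arc length of the graph of $u$. Given regular controls $(u_k,v_k)$, we
abbreviate $x_k:=x[u_k,v_k]$, $\sigma_k:=\sigma_{u_k}$ and $S_k:=\sigma_k(T)$.

\subsection{Assumptions}
The following hypothesis is in force everywhere.
\begin{itemize}
\item[\textbf{(H)}] \emph{The sets $U\subset\R^m$ and $V\subset\R^l$ are
compact. Each $g_i:\R^n\times U\times V\to\R^n$, $i=0,\dots,m$, is continuous,
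is locally Lipschitz in $(x,u)$ uniformly in $v$, and satisfies
$|g_i(x,u,v)|\le M(1+|(x,u)|)$ for a constant $M$.}
\end{itemize}
System \eqref{E} is the case in which $G$ does not depend on $v$.

\section{Examples}\label{Sex}

The first example is a scalar variant of \cite[Example~1]{MS}. It shows that
Theorem~\ref{T1} needs a condition at the final time.

\begin{example}\label{Ex1}
Let $T=1$, $V=[0,1]$, let $U$ be the closed unit disc, and consider
\[
\dot x=v+x\,(u^1\dot u^2-u^2\dot u^1),\qquad \bar x_0=0,\quad\bar u_0=(1,0).
\]
Up to time $1-1/k$ take $u_k=\bar u_0$ and $v_k=e^{-2\pi k}$. Afterwards take
$v_k=0$, and let $u_k$ run $k$ times counterclockwise around the unit circle.
Then $u_k\to\bar u_0$ pointwise, $v_k\to0$ uniformly, and the variations are
equibounded on each $[0,t]$ with $t<1$. Moreover $0\le x_k\le1$ and
$x_k\to\chi_{\{1\}}$ pointwise. On the other hand, every trajectory with $v=0$
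vanishes identically.
\end{example}

The second example shows why, for \eqref{Ev}, the control $v^2$ has to be
followed in arc length.

\begin{example}\label{Ex2}
Let $\dot x=v^2\dot u$, with $T=1$, $U=V=[0,1]$ and $\bar x_0=\bar u_0=0$. Let
$u$ be the Cantor function, $C_k$ the $k$-th stage in the construction of the
Cantor set $C$, and $u_k$ the usual piecewise affine approximation of $u$,
which grows only on $C_k$. The controls $v^2_k=0$ and $v^2_k=\chi_{C_k}$ both
tend to $0$ in $L^1$, but their trajectories tend to $0$ and to $u$,
respectively. The difference is visible in $v^2_k\circ\sigma_k^{-1}$. In the
second case this converges in $L^1$ to the indicator function of
$\{t+u(t):t\in C\}$, a set of measure $1$.
\end{example}

\section{Definitions and preliminary results}\label{Spre}

The next two definitions concern \eqref{E}, \eqref{IC} and are taken from
\cite{AR} and \cite{MSuv}. In both, $u:[0,T]\to U$ satisfies $u(0)=\bar u_0$
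and $v\in L^1(T)$.

\begin{definition}[Simple limit solutions]\label{Dls}
A map $x:[0,T]\to\R^n$ is a \emph{simple limit solution} for $(u,v)$ if there
are regular controls $(u_k,v_k)$, with $v_k=v$, whose trajectories $x_k$ are
equibounded and satisfy $(x_k,u_k)(t)\to(x,u)(t)$ for every $t\in[0,T]$. It is
a \emph{BVS limit solution} if the sequence can be chosen with
$\sup_k\Var_{[0,T]}(u_k)<\infty$.
\end{definition}

The boundedness of $x$ and the $L^1$ convergence of $(x_k,u_k)$, which the
original definitions also mention, follow from these requirements.

\begin{definition}[BV$_{loc}$S limit solutions]\label{Dloc}
A simple limit solution is a \emph{BV$_{loc}$S limit solution on $[0,T]$} if
its approximating sequence can be chosen so that:
\begin{itemize}
\item[(i)] $\sup_k\Var_{[0,t]}(u_k)<\infty$ for each $t<T$;
\item[(ii)] there are numbers $\varepsilon_j\downarrow0$, a strictly increasing
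divergent sequence $s_j\ge0$ and strictly increasing integers $k_j\ge j$ such
that, whenever $k>k_j$, some $\tau_k^j<T$ satisfies
\[
\sigma_k(\tau^j_k)=s_j,\qquad
|(x_k,u_k)(\tau^j_k)-(x_k,u_k)(T)|\le\varepsilon_j .
\]
\end{itemize}
\end{definition}

By (H), every regular trajectory of \eqref{E} or \eqref{Ev} satisfies
$|\dot x|\le c(1+|x|)\dot\sigma_u$, where $c$ depends only on $M$, $m$ and $U$.
Gronwall's lemma gives, for every $K>0$, a constant $R_K$ independent of the
control such that
\begin{equation}\label{bound}
|x|\le R_K,\qquad|\dot x|\le R_K\,\dot\sigma_u
\qquad\text{(a.e.) on }\{t:\sigma_u(t)\le K\}.
\end{equation}

We shall also use two well-known properties of monotone maps. More general
substitution rules can be found in \cite{FT}.

\begin{lemma}\label{Linv}
Let $\alpha:[0,S]\to[0,A]$ be nondecreasing, $1$-Lipschitz and onto, and let
$\rho$ be any right inverse of $\alpha$, that is, $\alpha\circ\rho=\id$. Then
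$\rho$ is strictly increasing, and the set $J_\alpha$ of those $t$ whose fibre
$\alpha^{-1}(t)$ has more than one point is countable. Moreover:
\begin{itemize}
\item[(a)] if $t\notin J_\alpha$ and $\alpha(r_k)\to t$, then $r_k\to\rho(t)$;
\item[(b)] for every bounded Borel map $h$ and every $s\in[0,S]$,
\[
\int_0^{\alpha(s)}h\circ\rho\,dt=\int_0^s h\,\alpha'\,dr .
\]
In particular, $\|h\circ\rho\|_{L^1(0,A)}\le\|h\|_{L^1(0,S)}$.
\end{itemize}
\end{lemma}

\begin{proof}
The fibres are disjoint intervals, ordered like their images, which gives the
first assertions. In (a), every cluster point of $(r_k)$ lies in
$\alpha^{-1}(t)=\{\rho(t)\}$. In (b), substitute $t=\alpha(r)$. If
$\alpha'(r)>0$, the fibre through $r$ is $\{r\}$, so $\rho(\alpha(r))=r$.
\end{proof}

\section{Extended limit solutions}\label{Sext}

\begin{definition}[{\cite[Defs.~4.1, 4.2]{MS}}]\label{Dext}
\emph{E-BVS limit solutions} and \emph{E-BV$_{loc}$S limit solutions on
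$[0,T]$} of \eqref{E}, \eqref{IC} are obtained by replacing the condition
$v_k=v$ with $v_k\to v$ in $L^1(T)$ in Definitions \ref{Dls} and~\ref{Dloc}.
\end{definition}

\begin{theorem}\label{T1}
Assume {\rm(H)} for system \eqref{E}. Let $u:[0,T]\to U$ satisfy
$u(0)=\bar u_0$, and let $v\in L^1(T)$. The E-BVS limit solutions for $(u,v)$
are exactly the BVS limit solutions. The E-BV$_{loc}$S limit solutions on
$[0,T]$ for $(u,v)$ are exactly the BV$_{loc}$S limit solutions on $[0,T]$.
\end{theorem}

\begin{proof}
Only the passage from a varying to a fixed $v$ needs proof. Let $(u_k,v_k)$
approximate an extended solution $x$, and put $\hat x_k:=x[u_k,v]$. Fix $K>0$.
On $\{|x|\le R_K\}\times U\times V$, let $L$ be a Lipschitz constant of $g_0$
and $G$ in $x$, and let $\omega$ be a bounded modulus of continuity of $g_0$.
By \eqref{bound} and Gronwall's lemma,
\begin{equation}\label{gron}
\sup_{\{t:\,\sigma_k(t)\le K\}}|\hat x_k(t)-x_k(t)|
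\le e^{LK}\int_0^T\omega(|v_k-v|)\,dt\longrightarrow0,
\end{equation}
since $v_k\to v$ in measure.

\smallskip\noindent\textsc{Case 1: BV.} Take $K=\sup_kS_k$. Then $(\hat x_k)$
is equibounded and converges to $x$ at every point.

\smallskip\noindent\textsc{Case 2: BV$_{loc}$.} Write $z_k:=(x_k,u_k)$. By
\eqref{gron} with $K=s_j$, there are $n_1<n_2<\cdots$ such that $n_j>k_j$ and
\begin{equation}\label{diag}
|\hat x_{n_j}-x_{n_j}|\le1/j\quad\text{on }[0,t_j],
\qquad\text{where }t_j:=\tau^j_{n_j}.
\end{equation}
Since $\sigma_{n_j}(t_j)=s_j\to\infty$, condition (i) of Definition~\ref{Dloc}
forces $t_j\to T$. Stop the inputs at these times:
\[
\check u_j(t):=u_{n_j}(\min\{t,t_j\}),\qquad
\check z_j:=(x[\check u_j,v],\check u_j).
\]
On $[0,t_j]$ we have $|\check z_j-z_{n_j}|\le1/j$, and on $[t_j,T]$ only the
drift acts. Hence $(\check z_j)$ is equibounded, and
$|\check z_j(T)-\check z_j(t_j)|\le c'(T-t_j)$ with $c'$ independent of $j$.
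Together with (ii), this gives
\[
|\check z_j(T)-z_{n_j}(T)|\le\delta_j:=c'(T-t_j)+1/j+\varepsilon_j
\longrightarrow0 .
\]
Thus $\check z_j\to(x,u)$ at every point of $[0,T]$. Stopping does not increase
the variation, so (i) is preserved. To check (ii), let $j>i$ and
$\tau:=\tau^i_{n_j}$. Then $\tau<t_j$, because $s_i<s_j$. Therefore
$\sigma_{\check u_j}(\tau)=s_i$ and
\[
|\check z_j(\tau)-\check z_j(T)|\le1/j+\varepsilon_i+\delta_j
\le1/i+\varepsilon_i+\sup_{p>i}\delta_p .
\]
The last expression decreases to $0$ as $i\to\infty$. So (ii) holds for the new
sequence, with the same $s_i$ and with $k_i=i$.
\end{proof}

\begin{remark}\label{Ropen}
The BV$_{loc}$ case in the proof of \cite[Thm.~4.3]{MS} is the one above, on
$[0,T]$. That paper also defines solutions ``on $[0,T[$'', for which (ii) is
omitted. If convergence is then required only on $[0,T[$, the extended and
original notions agree as well. Indeed, fix any $t_j\uparrow T$, obtain the
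inequality in \eqref{diag} from (i) and \eqref{gron}, and stop the inputs as
before. By Example~\ref{Ex1}, the value at $T$ cannot be included in this
statement.
\end{remark}

\section{Ordinary controls in all the vector fields}\label{Sv}

We now consider \eqref{Ev}, \eqref{IC}. Let $u:[0,T]\to U$ have bounded
variation, with $u(0)=\bar u_0$, and let $v=(v^1,v^2)\in L^1(T)\times L^1(T)$.

\begin{definition}[{\cite[Def.~5.1]{MS}}]\label{Dev}
A map $x:[0,T]\to\R^n$ is an \emph{E-BVS limit solution} for $(u,v)$ if there
are regular controls $(u_k,v_k)$, with $\sup_k\Var_{[0,T]}(u_k)<\infty$, such
that:
\begin{itemize}
\item[(i)] $(x_k,u_k)(t)\to(x,u)(t)$ for every $t\in[0,T]$, and $v_k\to v$ in
$L^1$;
\item[(ii)] $\|v^2_k\circ\sigma_k^{-1}-\psi^2\|_{L^1(0,S_k)}\to0$ for some
Borel map $\psi^2:[0,\infty[\,\to V$.
\end{itemize}
\end{definition}

The $L^1$ convergence of $(x_k,u_k)$ is automatic, by \eqref{bound}.

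\begin{theorem}\label{T2}
Assume {\rm(H)}, and let $(u,v)$ be as above. The E-BVS limit solutions of
\eqref{Ev}, \eqref{IC} for $(u,v)$ are exactly the graph completion solutions
for $(u,v)$.
\end{theorem}

The second notion is defined as follows. A \emph{space-time control}
$(\varphi^0,\varphi,\psi,S)$ consists of a Lipschitz map
$(\varphi^0,\varphi):[0,S]\to[0,T]\times U$, with $\varphi^0$ nondecreasing and
onto and $\varphi(0)=\bar u_0$, and a Borel map
$\psi=(\psi^1,\psi^2):[0,S]\to V\times V$. It is \emph{feasible} if
$(\varphi^0)'+|\varphi'|=1$ a.e. Its trajectory is the solution, unique by (H),
of
\begin{equation}\label{ST}
\xi'=g_0(\xi,\varphi,\psi^1)\,(\varphi^0)'+G(\xi,\varphi,\psi^2)\,\varphi',
\qquad\xi(0)=\bar x_0 .
\end{equation}

\begin{definition}\label{Dgc}
A map $x$ is a \emph{graph completion solution} for $(u,v)$ if there are a
feasible space-time control, with trajectory $\xi$, and a map
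$\sigma:[0,T]\to[0,S]$, called a \emph{clock}, such that $\sigma(0)=0$,
$\sigma(T)=S$ and
\begin{equation}\label{gc}
(\varphi^0,\varphi,\xi)\circ\sigma=(\id,u,x)\ \text{ on }[0,T],
\qquad\psi\circ\sigma=v\ \text{ a.e.}
\end{equation}
\end{definition}

A clock is a right inverse of $\varphi^0$, so Lemma~\ref{Linv} applies to it.
We write $J:=J_{\varphi^0}$.

\begin{remark}\label{Rread}
This is \cite[Defs.~5.3, 5.4]{MS}, with two points made precise. First, clocks
are called surjective there. Taken literally, this would exclude every
discontinuous $u$, so we use the endpoint conditions of \cite[Def.~1.6]{MSuv}.
Second, \cite{MS} asks that each $(t,u(t),v(t))$ be a value of
$(\varphi^0,\varphi,\psi)$. Since $v$ is an equivalence class, we ask this of
some representative. That is equivalent to the last condition in \eqref{gc},
because $\sigma(t)$ is the only point over $t\notin J$. The representative
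cannot be prescribed. In Example~\ref{Ex2}, $x=u$ is an E-BVS limit solution
for $v^2=0$. But the representative $v^2\equiv0$ would give $\xi'=0$ a.e.
outside the fibres over $J$, and then a continuous $x$ would be constant.
\end{remark}

For regular controls $(u_k,v_k)$ with $S_k\le S$, define the \emph{arc-length
graphs}
\[
\gamma_k=(\varphi^0_k,\varphi_k,\xi_k):=(\id,u_k,x_k)\circ\sigma_k^{-1}
\quad\text{on }[0,S_k],
\]
and extend them as constants to $[S_k,S]$. Then
$(\varphi^0_k)'+|\varphi_k'|=\chi_{[0,S_k]}$ a.e. By \eqref{bound}, the
$\gamma_k$ are equibounded and equi-Lipschitz, so every subsequence has a
uniformly convergent subsequence. The next lemma identifies the limits.

\begin{lemma}\label{Lmain}
Suppose that $\gamma_k\to\gamma=(\varphi^0,\varphi,\xi)$ uniformly on $[0,S]$.
Let $\sigma$ be a right inverse of $\varphi^0$, and let
$\psi^1,\psi^2:[0,S]\to V$ be Borel maps such that
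\[
\|v^1_k-\psi^1\circ\sigma\|_{L^1(0,T)}\to0,\qquad
\|v^2_k\circ\varphi^0_k-\psi^2\|_{L^1(0,S_k)}\to0 .
\]
Then:
\begin{itemize}
\item[(a)] $\sigma_k(t)\to\sigma(t)$ for every $t\notin J$;
\item[(b)] $v^2_k\to\psi^2\circ\sigma$ in $L^1(T)$;
\item[(c)] $\xi$ solves \eqref{ST}.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\varphi^0_k(\sigma_k(t))=t$, uniform convergence gives
$\varphi^0(\sigma_k(t))\to t$. Apply Lemma~\ref{Linv}(a).

(b) For a continuous $h:[0,S]\to\R^l$, Lemma~\ref{Linv}(b), used for $\sigma_k$
and for $\sigma$, bounds $\|v^2_k-\psi^2\circ\sigma\|_{L^1(0,T)}$ by
\[
\|v^2_k\circ\varphi^0_k-h\|_{L^1(0,S_k)}
+\|h\circ\sigma_k-h\circ\sigma\|_{L^1(0,T)}+\|h-\psi^2\|_{L^1(0,S)} .
\]
The middle term tends to $0$ by (a). So the upper limit is at most
$2\|h-\psi^2\|_{L^1(0,S)}$, which can be made arbitrarily small.

(c) Write \eqref{Ev} in integral form up to time $\varphi^0_k(s)$, and change
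variable \emph{only in the term containing $\dot u_k$}:
\begin{equation}\label{mixed}
\xi_k(s)=\bar x_0+\int_0^{\varphi^0_k(s)}g_0(x_k,u_k,v^1_k)\,dt
+\int_0^sG(\xi_k,\varphi_k,v^2_k\circ\varphi^0_k)\,\varphi_k'\,dr .
\end{equation}
By (a), $(x_k,u_k)=(\xi_k,\varphi_k)\circ\sigma_k\to(\xi,\varphi)\circ\sigma$
a.e. The first integrand is therefore uniformly bounded and converges in
measure to $g_0(\xi,\varphi,\psi^1)\circ\sigma$. By Lemma~\ref{Linv}(b), the
first integral tends to
\[
\int_0^{\varphi^0(s)}g_0(\xi,\varphi,\psi^1)\circ\sigma\,dt
=\int_0^sg_0(\xi,\varphi,\psi^1)\,(\varphi^0)'\,dr .
\]
In the second integral, $|\varphi_k'|\le\chi_{[0,S_k]}$ and $G$ is uniformly
continuous on compact sets. So the matrix can be replaced by
$B:=G(\xi,\varphi,\psi^2)$, with an error tending to $0$. Finally,
$\int_0^sB\varphi_k'\,dr\to\int_0^sB\varphi'\,dr$. This holds for step
functions $B$ because $\varphi_k\to\varphi$, and hence for all integrable $B$
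because $|\varphi_k'|\le1$. Thus \eqref{mixed} passes to the integral form of
\eqref{ST}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
\textsc{From graph completions to limits.} Let $(\varphi^0,\varphi,\psi,S)$,
$\xi$ and $\sigma$ be as in Definition~\ref{Dgc}. Enumerate $J$, and let $P_k$
consist of its first $k$ points (all of them, if there are fewer) and the
points $iT/k$, $0\le i\le k$. Let $\theta_k:[0,T]\to[0,S]$ be the piecewise
affine interpolation of $\sigma$ at the nodes $P_k$. It is an increasing
bijection. Define
\[
u_k:=\varphi\circ\theta_k,\qquad v_k^1:=v^1,\qquad v_k^2:=\psi^2\circ\sigma_k,
\]
where, as always, $\sigma_k$ is the arc length of the graph of $u_k$.
Feasibility means that $\Var_{[0,s]}(\varphi)=s-\varphi^0(s)$, so
\begin{equation}\label{key}
\sigma_k(t)-\theta_k(t)=t-\varphi^0(\theta_k(t)).
\end{equation}
The increasing map $\varphi^0\circ\theta_k$ fixes the nodes. Hence both sides
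of \eqref{key} vanish on $P_k$ and have absolute value at most $T/k$
everywhere. In particular $S_k=S$, so the variations are equibounded, and
Definition~\ref{Dev}(ii) holds by the choice of $v^2_k$.

At $s=\sigma_k(t)$ we have
$(\varphi^0_k,\varphi_k)(s)=(t,\varphi(\theta_k(t)))$. Since $\varphi^0$ and
$\varphi$ are $1$-Lipschitz, the bound just obtained yields
\[
|\varphi^0_k-\varphi^0|\le2T/k,\qquad|\varphi_k-\varphi|\le T/k
\qquad\text{on }[0,S].
\]
By Lemma~\ref{Lmain}(c) and uniqueness for \eqref{ST}, the only possible limit
of a subsequence of $(\gamma_k)$ is $\gamma:=(\varphi^0,\varphi,\xi)$. So
$\gamma_k\to\gamma$ uniformly. Now Lemma~\ref{Lmain}(b) gives $v^2_k\to v^2$ in
$L^1$, and Lemma~\ref{Lmain}(a) gives $\sigma_k(t)\to\sigma(t)$ for
$t\notin J$. Each $t\in J$ is eventually a node, and then
$\sigma_k(t)=\theta_k(t)=\sigma(t)$. Consequently, for every $t\in[0,T]$,
\[
(t,u_k(t),x_k(t))=\gamma_k(\sigma_k(t))\longrightarrow
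\gamma(\sigma(t))=(t,u(t),x(t)).
\]

\smallskip\noindent\textsc{From limits to graph completions.} Let $(u_k,v_k)$
and $\psi^2$ be as in Definition~\ref{Dev}, and let $S:=\sup_kS_k$. Pass to a
subsequence for which $\gamma_k\to\gamma=(\varphi^0,\varphi,\xi)$ uniformly on
$[0,S]$, and put
\[
\sigma(t):=\liminf_k\sigma_k(t)\ \ (t<T),\qquad\sigma(T):=S,\qquad
\psi^1:=v^1\circ\varphi^0 .
\]
Then $\sigma(0)=0$. From $\gamma_k\circ\sigma_k=(\id,u_k,x_k)$ and
$\gamma_k(S)=(T,u_k(T),x_k(T))$ we get $\gamma\circ\sigma=(\id,u,x)$. In
particular $\psi^1\circ\sigma=v^1$, and Lemma~\ref{Lmain} applies. It shows
that $\psi^2\circ\sigma=v^2$ a.e. and that $\xi$ solves \eqref{ST}. All of
Definition~\ref{Dgc} now holds except feasibility, since we only know that
$(\varphi^0)'+|\varphi'|\le1$.

Feasibility is restored by the usual reparametrization, which we include for
completeness. Let $\eta(s):=\int_0^s((\varphi^0)'+|\varphi'|)\,dr$, and let
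$\rho$ be a right inverse of $\eta$. Write
$((\varphi^0)',\varphi')=(w^0,w)\,\eta'$ a.e., with Borel maps satisfying
$w^0\ge0$ and $w^0+|w|=1$ everywhere. Then $\gamma'=a\,\eta'$ a.e., where
\[
a:=\bigl(w^0,\ w,\ g_0(\xi,\varphi,\psi^1)\,w^0
+G(\xi,\varphi,\psi^2)\,w\bigr).
\]
So $\gamma$ is constant on the fibres of $\eta$, and
$\tilde\gamma:=\gamma\circ\rho$ satisfies $\tilde\gamma\circ\eta=\gamma$. By
Lemma~\ref{Linv}(b), $\tilde\gamma$ is a primitive of $a\circ\rho$. This says
that $(\varphi^0\circ\rho,\varphi\circ\rho,\psi\circ\rho,\eta(S))$ is a
feasible space-time control with trajectory $\xi\circ\rho$. The map
$\tilde\sigma:=\eta\circ\sigma$ has the required endpoint values, and
$\tilde\gamma\circ\tilde\sigma=\gamma\circ\sigma=(\id,u,x)$. The first
component of this identity shows that $\rho\circ\tilde\sigma=\sigma$ outside
$J$. Hence $(\psi\circ\rho)\circ\tilde\sigma=v$ a.e., and $x$ is a graph
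completion solution.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} M.~S. Aronna and F. Rampazzo,
\emph{$\mathcal L^1$ limit solutions for control systems},
J. Differential Equations \textbf{258} (2015), 954--979; arXiv:1401.0328.

\bibitem{BR} A. Bressan and F. Rampazzo,
\emph{On differential systems with vector-valued impulsive controls},
Boll. Un. Mat. Ital. B (7) \textbf{2} (1988), 641--656.

\bibitem{FT} N. Falkner and G. Teschl,
\emph{On the substitution rule for Lebesgue--Stieltjes integrals},
Expo. Math. \textbf{30} (2012), 412--418.

\bibitem{FMV} G. Fusco, M. Motta and R. Vinter,
\emph{Optimal control problems with vector-valued impulse controls and time
delays}, arXiv:2408.17342.

\bibitem{MR} M. Motta and F. Rampazzo,
\emph{Space-time trajectories of nonlinear systems driven by ordinary and
impulsive controls}, Differential Integral Equations \textbf{8} (1995),
269--288.

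\bibitem{MSuv} M. Motta and C. Sartori,
\emph{Unbounded variation and solutions of impulsive control systems},
arXiv:1705.01724.

\bibitem{MS} M. Motta and C. Sartori,
\emph{On $\mathcal L^1$ limit solutions in impulsive control},
Discrete Contin. Dyn. Syst. Ser. S \textbf{11} (2018), 1201--1218;
arXiv:1706.00229.

\bibitem{Ri} R.~W. Rishel,
\emph{An extended Pontryagin principle for control systems whose control laws
contain measures}, J. SIAM Control Ser. A \textbf{3} (1965), 191--205.

\bibitem{Wa} J. Warga,
\emph{Variational problems with unbounded controls},
J. SIAM Control Ser. A \textbf{3} (1965), 424--438.

\bibitem{WZ} P.~R. Wolenski and S. \v Zabi\'c,
\emph{A sampling method and approximation results for impulsive systems},
SIAM J. Control Optim. \textbf{46} (2007), 983--998.

\end{thebibliography}

\end{document}
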